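\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{On lossless annular short-time stability conditions for generalized Persidskii systems with invariant cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives conditions for annular short-time stability of generalized Persidskii systems with a bounded input. They are sufficient for all continuous nonlinearities and contain the Lyapunov conditions of Mei, Efimov and Ushirobira. The main result is a converse for Lipschitz nonlinearities with a concavity property, such as $\tanh$, saturation and ReLU. The condition for the outer radius is necessary if the system has a suitable invariant cone, and the condition for the inner radius is necessary if the time-reversed system has one. It is then enough to solve linear matrix inequalities of size polynomial in the dimensions, the normalized horizon and the inverse stability margin. Exact tests follow for several classes of recurrent neural networks. With a single negative weight, the outer radius of a ReLU network is shown to be NP-hard to approximate within any polynomial factor.
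\end{abstract}

\section{Introduction}
Many safety requirements ask that the state of a perturbed system be neither too large nor too small during a given interval of time. Annular short-time stability (ASTS) expresses such a requirement: trajectories that start in one annulus must remain in a wider one. For linear systems without inputs, it is equivalent to the feasibility of differential linear matrix inequalities (LMIs) \cite{Amato}.

Mei, Efimov and Ushirobira \cite{MEU} studied ASTS for generalized Persidskii systems, a class that includes continuous-time recurrent neural networks. Their Theorem~1 gives sufficient conditions, based on exponential estimates for two time-independent Lyapunov functions. Converse results are available in a more general setting. Finite-time safety is equivalent to the existence of a smooth time-dependent barrier function \cite{Li}, and for polynomial data such functions can be sought by sum-of-squares hierarchies (see \cite{STL} for convergence rates). The first result gives no bound on the complexity of the function. The second approach uses matrices of order at least $\binom{n+d}{n}$, where $n$ is the state dimension and the degree $d$ grows with the required accuracy.

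We show that, for a class of nonlinear systems, LMIs of polynomial size are already exact. The contributions are as follows.
\begin{enumerate}
\item The conditions of \cite{MEU} are extended to time-dependent Lyapunov functions, with no sector or integral assumption. This step is a standard barrier argument.
\item The extended conditions are proved to be necessary for the given nonlinear system, under a concavity assumption and a cone assumption. These are imposed on the system for the outer radius, and on its time reversal for the inner radius. A time grid with $O((LT)^2\eta^{-4})$ points suffices, where $LT$ is the normalized horizon and $\eta$ is the margin.
\item For networks with arbitrary interconnections whose coupling weights are known only through bounds on their magnitudes, the same LMIs characterize robust strict ASTS. Here only the assumption on the nonlinearities is needed.
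\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time test is exact on the whole class of \cite{MEU} with ReLU nonlinearities, even if only one weight is negative.
\end{enumerate}

The closest exactness results known to us concern positive \emph{linear} systems on an infinite horizon \cite{TL,CS}, with extensions to other cones in \cite{SL}. Convexity in the optimal control of monotone nonlinear systems was used in \cite{RB}. Our Lemma~\ref{lem:S} extends an exactness result of Kim and Kojima \cite{KK} from the orthant to general acute cones. Its proof uses the known link between simple extreme eigenvalues and convexity of joint numerical ranges \cite{GJK}.

The paper is arranged as follows. Section~\ref{sec:pre} recalls the stability notions, and Section~\ref{sec:prob} describes the systems. The conditions and the main theorem are in Section~\ref{sec:main}. Section~\ref{sec:rnn} treats recurrent neural networks. The main theorem is proved in the Appendix.

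\section*{Notation}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\overline{p,q}=\{p,\dots,q\}$.
\item $\preceq$ is the semidefinite order. The symbols $\le$ and $|\cdot|$ act entrywise, and $\nu_+=\max\{\nu,0\}$ is the ReLU function.
\item An \emph{acute cone} is a closed convex cone $\cK$ with nonempty interior such that $x^\top y\ge0$ for all $x,y\in\cK$. Every self-dual cone is acute. Examples are orthants, Lorentz cones and cones of positive semidefinite matrices.
\end{itemize}

\section{Preliminaries}\label{sec:pre}
Consider $\dot x=\mathcal F(x)+u$ on $\Delta=[0,T]$, where $\mathcal F:\R^n\to\R^n$ is continuous. A \emph{trajectory} is an absolutely continuous solution for a measurable input with $\|u(t)\|\le\gamma_0$. We fix $\gamma_0\ge0$ and radii
\[
0<\delta_1<\epsilon_1\le\epsilon_2<\delta_2 .
\]

\begin{defn}[\cite{Amato,MEU}]
The system is \emph{ASTS} if every trajectory with $\epsilon_1\le\|x(0)\|\le\epsilon_2$ satisfies $\delta_1\le\|x(t)\|\le\delta_2$ on $\Delta$. It is \emph{short-time bounded with nonzero initial state} (STBNZ) with respect to $(\Delta,\epsilon_2,\gamma_0,\delta_2)$ if $\|x(0)\|\le\epsilon_2$ implies $\|x(t)\|\le\delta_2$ on $\Delta$.
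\end{defn}

We add the word \emph{strictly} when the bounds on $\|x(t)\|$ are strict. A system is ASTS if and only if it is strictly ASTS for all smaller $\delta_1$ and larger $\delta_2$. Thus a test for the strict property determines the best radii.

\begin{defn}
A \emph{crossing} from $\epsilon$ to $\delta$ is a trajectory on an interval $[0,t]\subseteq\Delta$ with $\|x(0)\|=\epsilon$ and $\|x(t)\|=\delta$.
\end{defn}

By continuity and time invariance, the system is strictly STBNZ if and only if the \emph{outer pair} $(\epsilon_2,\delta_2)$ has no crossing. It is strictly ASTS if and only if, in addition, the \emph{inner pair} $(\epsilon_1,\delta_1)$ has none. Every crossing contains, after a time shift, a crossing that stays in the closed shell $\Omega(\epsilon,\delta)$ between the two spheres.

\section{Problem Statement}\label{sec:prob}
A generalized Persidskii system has the form $\dot x=A_0x+\sum_{j=1}^MA_jF_j(H_jx)+u$, where each $F_j$ acts componentwise. After stacking the blocks, it becomes
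\begin{equation}\label{eq:sys}
\dot x=A_0x+AF(Hx)+u=A_0x+\sum_{i=1}^Na_if_i(h_i^\top x)+u .
\end{equation}
Here $a_i$ are the columns of $A$, $h_i^\top$ are the rows of $H$, and $f_i:\R\to\R$ are continuous. The \emph{reversed system} has $(-A_0,-A)$ in place of $(A_0,A)$. Its trajectories are those of \eqref{eq:sys} run backwards. To \emph{flip} the $i$th term means to replace $(a_i,h_i,f_i(\nu))$ by $(-a_i,-h_i,-f_i(-\nu))$, which does not change the system.

The following assumptions are used only for necessity.

\begin{assum}\label{as:f}
Each $f_i$ is $1$-Lipschitz and $f_i(0)=0$. On $[0,\infty)$, the function $f_i$ is nondecreasing, $|f_i(-\nu)|\le f_i(\nu)$, and $s\mapsto f_i(\sqrt s)^2$ is concave.
\end{assum}

Any other Lipschitz constant can be absorbed in $a_i$. The last property follows from the others if $f_i$ is concave on $[0,\infty)$, because the derivative of $f_i(\sqrt s)^2$ at $s=\nu^2$ is $f_i'(\nu)f_i(\nu)/\nu$. Hence $\tanh$, $\arctan$, saturation, ReLU and leaky ReLU are admitted.

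\begin{assum}\label{as:K}
There is an acute cone $\cK\subset\R^n$ that contains all $a_i$ and $h_i$ and is invariant under $e^{tA_0}$ and $e^{tA_0^\top}$ for $t\ge0$.
\end{assum}

For example, one can take $\cK=\R^n_+$ if $A_0$ is Metzler and $A,H\ge0$. We call \eqref{eq:sys} \emph{cone-positive} if it satisfies both assumptions after some terms are flipped. The cone does not enter the conditions below, so it need not be known.

To measure the size of the conditions, put
\[
L=\max\{1/T,\ \|A_0\|+\|A\|\|H\|+\gamma_0/\delta_2\}.
\]
A pair $(\epsilon,\delta)$ \emph{has margin} $\eta>0$ if $|\delta-\epsilon|>2\eta\delta_2$ and there is no crossing even after each radius is moved by $\eta\delta_2$ towards the other and $\gamma_0$ is increased by $\eta L\delta_2$.

\section{Stability conditions}\label{sec:main}
Let $(\epsilon,\delta)$ be the inner or the outer pair, and let $G_i(x)=2\int_0^{h_i^\top x}f_i(\nu)\,d\nu$. We use the Lyapunov functions of \cite{MEU} with time-dependent coefficients of arbitrary sign:
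\[
V(t,x)=x^\top P(t)x+\Lambda(t)^\top G(x)+r(t).
\]
Here $P=P^\top$, $\Lambda\in\R^N$ and $r$ are Lipschitz in $t$. Information on the nonlinearities enters through expressions $q(x,w,g)$ that are the sum of a quadratic form in $(x,w)\in\R^{n+N}$ and an affine function of $g\in\R^N$. Such an expression is \emph{valid} if $q(x,F(Hx),G(x))\ge0$ on $\Omega(\epsilon,\delta)$.

We call $V$ a \emph{certificate} for an interval $[t',t'']\subseteq\Delta$ if two conditions hold. First,
\begin{equation}\label{eq:bc}
V(0,x)\le0\ \text{ for }\|x\|=\epsilon,\qquad V(t,x)>0\ \text{ for }\|x\|=\delta,\ t\in[t',t''].
\end{equation}
Second, for almost every $t\in[0,t'']$ there are $\rho\ge0$ and a valid $q$ such that, for all $x,w,u,g$,
\begin{multline}\label{eq:diss}
x^\top\dot Px+\dot\Lambda^\top g+\dot r+2\big(Px+H^\top\diag(\Lambda)w\big)^\top(A_0x+Aw+u)\\
+\rho(\gamma_0^2-\|u\|^2)+q(x,w,g)\le0 .
\end{multline}

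A finite version is obtained as follows. Fix an integer $K\ge1$, and put $\tau=T/K$ and
\[
\pi_{ij}=\max_{|\nu|\le\|h_i\|\delta_2}\Big(f_i(\nu)^2-\frac jK\nu^2\Big),\qquad i\in\overline{1,N},\ j\in\overline{1,K}.
\]
The expressions $\frac jK(h_i^\top x)^2+\pi_{ij}-w_i^2$ and $\delta_2^2-\|x\|^2$ are valid. We say that $\cL_K(\epsilon,\delta)$ is \emph{feasible} if, for every $m\in\overline{1,K}$, there are symmetric matrices $P_0,\dots,P_m$, reals $r_0,\dots,r_m$ and multipliers $\rho_k,\sigma_k,\mu_{ijk}\ge0$ such that
\begin{gather}
\begin{bmatrix}
\frac{P_{k+1}-P_k}{\tau}+P_lA_0+A_0^\top P_l+H^\top\Theta_kH-\sigma_kI&P_lA&P_l\\
A^\top P_l&-\Xi_k&0\\
P_l&0&-\rho_kI
\end{bmatrix}\preceq0,\label{eq:L1}\\
\frac{r_{k+1}-r_k}{\tau}+\rho_k\gamma_0^2+\sigma_k\delta_2^2+\sum_{i,j}\mu_{ijk}\pi_{ij}\le0\label{eq:L2}
\end{gather}
for $k\in\overline{0,m-1}$ and $l\in\{k,k+1\}$, and
\begin{equation}\label{eq:L3}
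\epsilon^2P_0+r_0I\preceq0,\qquad\delta^2P_{m-1}+r_{m-1}I\succ0,\qquad\delta^2P_m+r_mI\succ0,
\end{equation}
where
\[
\Xi_k=\diag\Big(\sum_j\mu_{ijk}\Big)_{i=1}^N,\qquad\Theta_k=\diag\Big(\sum_j\frac jK\mu_{ijk}\Big)_{i=1}^N .
\]
In total, these are $O(K^2)$ LMIs of order at most $2n+N$ in $O(K^2(n^2+NK))$ unknowns, together with the sign constraints on the multipliers. The next theorem is our main result.

\begin{thm}\label{thm:main}
Let $(\epsilon,\delta)$ be the inner or the outer pair of system \eqref{eq:sys}.
\begin{enumerate}
\item[(i)] Suppose that $\Delta$ is covered by intervals that have certificates, as is the case when $\cL_K(\epsilon,\delta)$ is feasible for some $K$. Then the pair has no crossing. If this holds for both pairs, the system is strictly ASTS.
\item[(ii)] For the outer pair, assume that \eqref{eq:sys} is cone-positive. For the inner pair, assume that the reversed system is cone-positive. If the pair has no crossing, then it has a positive margin. If it has margin $\eta$, then $\cL_K(\epsilon,\delta)$ is feasible for every
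\begin{equation}\label{eq:K}
K\ge4100\,(LT)^2\,\eta^{-4}.
\end{equation}
\end{enumerate}
\end{thm}

The idea behind (ii) is that the LMIs can fail only if some random trajectory, which obeys all constraints in mean square, comes close to a crossing. A Perron--Frobenius argument replaces it by a deterministic trajectory in the cone. Concavity and monotonicity then allow us to restore the actual nonlinearity. The bound \eqref{eq:K} involves neither $n$ nor $N$, and it has no factor exponential in $LT$. We have not optimized it.

\begin{cor}\label{cor:iff}
A cone-positive system is strictly STBNZ if and only if $\cL_K(\epsilon_2,\delta_2)$ is feasible for some $K$. If its reversal is also cone-positive, then it is strictly ASTS if and only if $\cL_K(\epsilon_1,\delta_1)$ and $\cL_K(\epsilon_2,\delta_2)$ are feasible for some $K$.
\end{cor}
\begin{proof}
Combine Theorem~\ref{thm:main} with the description of these properties by crossings.
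\end{proof}

\begin{rem}\label{rem:MEU}
Part (i) contains the Lyapunov conditions behind \cite[Theorem~1]{MEU}. For the outer radius, that theorem uses a time-independent function $\overline V=x^\top\overline Px+\overline\Lambda^\top G(x)$ with $\overline P\succeq0$ and $\overline\Lambda\ge0$, and strictly increasing bounds $\overline\alpha_1(\|x\|)\le\overline V\le\overline\alpha_2(\|x\|)$. It also uses a quadratic form $Z(x,w)$ such that $\dot{\overline V}\le\overline\gamma\|u\|^2-Z$ holds as an LMI and $\beta_2\overline V+Z$ is valid. Put
\[
V=e^{-\beta_2t}\,\overline V-\overline\alpha_2(\epsilon_2)-\overline\gamma\gamma_0^2\int_0^te^{-\beta_2s}ds .
\]
Then \eqref{eq:diss} holds with $\rho=\overline\gamma e^{-\beta_2t}$ and $q=e^{-\beta_2t}(\beta_2\overline V+Z)$. The scalar estimate in \cite{MEU} gives \eqref{eq:bc} on all of $\Delta$ for every $\delta>\delta_2$. For the inner radius and every $\delta<\delta_1$, one takes in the same way $V=\underline\alpha_1(\epsilon_1)-e^{-\beta_1t}\,\underline V-\underline\gamma\gamma_0^2\int_0^te^{-\beta_1s}ds$.
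\end{rem}

\section{Application to Recurrent Neural Networks}\label{sec:rnn}
System \eqref{eq:sys} is a continuous-time recurrent neural network with weights $A_0,A,H$ and activations $f_i$. We first give two cases in which the cone assumption is easy to check. A \emph{signature} is a diagonal matrix with diagonal entries $\pm1$.

\begin{cor}\label{cor:nets}
Let Assumption~\ref{as:f} hold.
\begin{enumerate}
\item[(a)] Let $A_0$ be diagonal, $H=I$, and the $f_i$ odd. If $SAS\ge0$ and $S'AS'\le0$ for some signatures $S,S'$, then the test of Corollary~\ref{cor:iff} for strict ASTS is necessary and sufficient.
\item[(b)] Let $A_0$ be a multiple of $I$, and let $a_1,\dots,a_N,h_1,\dots,h_N$ have pairwise nonnegative inner products. Then the test for strict STBNZ is necessary and sufficient.
\end{enumerate}
\end{cor}
\begin{proof}
In (a), flip the terms with $S_{ii}=-1$ and take $\cK=S\R^n_+$. For the reversed system, do the same with $S'$. In (b), use Zorn's lemma to extend the given vectors to a maximal set $\cK$ with pairwise nonnegative inner products. By maximality, $\cK$ equals its dual cone, so it is an acute cone.
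\end{proof}

Case (a) covers bidirectional associative memories, that is, bipartite networks, with nonnegative weights. It also covers networks on a tree with $A_{kk}=0$ and $A_{kl}A_{lk}\ge0$. Case (b) holds, for instance, when all the vectors lie within $45^\circ$ of a common direction, whatever the signs of their entries.

Next we allow arbitrary interconnections with unknown signs. Fix diagonal matrices $\underline D\le\overline D$ and nonnegative matrices $\overline B,\overline A,\overline H$, where $\overline B$ has zero diagonal. Fix odd functions $\overline f_i$ that satisfy Assumption~\ref{as:f}. Let $\mathcal S$ be the family of all systems \eqref{eq:sys} with
\begin{gather*}
\underline D_{kk}\le(A_0)_{kk}\le\overline D_{kk},\qquad|(A_0)_{kl}|\le\overline B_{kl}\quad(k\ne l),\\
|A|\le\overline A,\qquad|H|\le\overline H,\qquad|f_i(\nu)|\le\overline f_i(|\nu|).
\end{gather*}
It contains the two systems
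\[
\Sigma^+:\ \dot x=(\overline D+\overline B)x+\overline A\,\overline F(\overline Hx)+u,\qquad
\Sigma^-:\ \dot x=(\underline D-\overline B)x-\overline A\,\overline F(\overline Hx)+u .
\]

\begin{cor}
All systems in $\mathcal S$ are strictly ASTS if and only if, for some $K$, $\cL_K(\epsilon_2,\delta_2)$ is feasible for $\Sigma^+$ and $\cL_K(\epsilon_1,\delta_1)$ is feasible for $\Sigma^-$.
\end{cor}
\begin{proof}
The system $\Sigma^+$ and the reversal of $\Sigma^-$ are cone-positive with $\cK=\R^n_+$. Necessity therefore follows from Theorem~\ref{thm:main}(ii).

Conversely, let $x$ be a crossing from $\epsilon_2$ to $\delta_2$ for a member of $\mathcal S$. Almost everywhere, $y=|x|$ satisfies
\[
\dot y\le(\overline D+\overline B)y+\overline A\,\overline F(\overline Hy)+|u| .
\]
The right side is Lipschitz in $y$, and its $k$th entry is nondecreasing in $y_l$ for $l\ne k$. By the comparison principle for such systems \cite{Walter}, the solution of $\Sigma^+$ with initial state $|x(0)|$ and input $|u|$ is at least $y$. Hence $\Sigma^+$ has a crossing, contrary to Theorem~\ref{thm:main}(i). A crossing from $\epsilon_1$ to $\delta_1$ is excluded by running it backwards and comparing it with the reversal of $\Sigma^-$.
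\end{proof}

For an individual network, some structural assumption is unavoidable. The next proof starts from the hardness of deciding whether a shallow ReLU network takes a positive value (compare \cite{FGS}), and arranges that only one weight is negative.

\begin{thm}\label{thm:hard}
Fix an integer $\ell\ge1$. Consider systems \eqref{eq:sys} with $f_i(\nu)=\nu_+$ and with integer matrices $A_0,A,H$, bounded by a polynomial in $n$, that have exactly one negative entry in total. Given such a system and $\delta>0$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(a)] the system is STBNZ with respect to $([0,1],2,1,\delta)$;
\item[(b)] it is not STBNZ with respect to $([0,1],1,0,n^\ell\delta)$.
\end{enumerate}
\end{thm}
\begin{proof}
Take a graph with vertex set $\overline{1,d}$ and edge set $E$, and let $\theta\in\overline{1,d}$. It is NP-complete to decide whether there is an independent set of more than $\theta$ vertices. For $(z,s)\in\R^d\times\R$, put
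\[
\psi_1=\theta s+\sum_j(z_j)_+,\qquad\psi_2=\theta s_++\sum_j(z_j+s)_++\sum_{\{i,j\}\in E}(z_i+z_j)_+ .
\]
Let $n=d+4$, $R=70n^{\ell+3}$ and $\delta=35d^2R$. Consider the system whose unforced dynamics are
\[
\dot z=0,\qquad\dot s=0,\qquad\dot y_1=R\psi_1,\qquad\dot y_2=R\psi_2,\qquad\dot y_3=R(y_1-y_2)_+ .
\]
Its only negative weight is the coefficient of $y_2$.

Suppose that all independent sets have at most $\theta$ vertices. We claim that $\psi_1\le\psi_2$. This is clear for $s\ge0$. For $s<0$, consider the vertices with $z_j>0$. The sum of $z_j$ over those that are adjacent to another such vertex is at most the edge sum in $\psi_2$. The others form an independent set, and each contributes $(z_j)_+-(z_j+s)_+\le|s|$. These contributions are offset by $\theta s$, which proves the claim.

Now let $\|x(0)\|\le2$ and $\|u\|\le1$. On $[0,1]$ we have $\|(z,s)\|\le3$, $|\psi_1|\le6d$ and $|\psi_2|\le12d^2$. The claim gives $y_1-y_2\le3\sqrt2<5$. Hence $\|x\|\le12+(6d+12d^2+5)R\le\delta$, which is (a).

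Suppose instead that there is an independent set of $\theta+1$ vertices. Put $z_j=1$ on this set, $z_j=-1$ elsewhere, and $s=-1$. Then $\psi_1=1$ and $\psi_2=0$. Start from $(z,s)/\sqrt{d+1}$ and $y=0$, with $u=0$. We obtain $y_3(1)=R^2/(2\sqrt{d+1})>n^\ell\delta$, which is (b).
\end{proof}

Take $\epsilon_2=1$, $\gamma_0=0$ and $\delta_2=n^\ell\delta$ in these instances. Then $LT$ is polynomial in $n$, and in case (a) the outer pair has an inverse-polynomial margin. Thus, unless $\mathrm P=\mathrm{NP}$, no test running in time polynomial in the data size, $LT$ and $1/\eta$ is exact for these networks. If the one negative sign is changed, they become cone-positive and Theorem~\ref{thm:main}(ii) applies.

\subsection{Example}
The network
\[
\dot x_1=-x_1+2\tanh x_2+u_1,\qquad\dot x_2=-x_2+2\tanh x_1+u_2
\]
satisfies Corollary~\ref{cor:nets}(a). Let $\epsilon_2\ge2\sqrt2+\gamma_0$. Since $\frac{d}{dt}\|x\|\le-\|x\|+2\sqrt2+\gamma_0$, the outer pair has no crossing. Our LMIs therefore certify every $\delta_2>\epsilon_2$, for every $T$.

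Now consider a function $\overline V$ as in Remark~\ref{rem:MEU}. On the line $x=(s,s)$, which is invariant for $u=0$, it equals $v(s)=c_1s^2+c_2\ln\cosh s$ with $c_1,c_2\ge0$ not both zero. Letting $s\to0$ in $\dot{\overline V}\le\beta_2\overline V$ gives $\beta_2\ge2$. The conditions of \cite{MEU} then require $\overline\alpha_1(\delta_2)\ge e^{2T}\overline\alpha_2(\epsilon_2)$, so $v(\delta_2/\sqrt2)\ge e^{2T}v(\epsilon_2/\sqrt2)$. As $v(s)/s^2$ is nonincreasing for $s>0$, this forces $\delta_2\ge e^T\epsilon_2$. The certified outer radius is thus improved by a factor exponential in $T$.

\section{Conclusion}
The ASTS conditions of \cite{MEU} were extended to time-dependent Lyapunov functions. For cone-positive systems, the resulting LMIs are lossless for the outer radius and have polynomial size. The same holds for the inner radius when the reversed system is cone-positive, and for both radii in the magnitude-bounded families of Section~\ref{sec:rnn}. For other systems we have proved only sufficiency, and Theorem~\ref{thm:hard} shows that an efficient exact test for all systems is not to be expected.

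\section*{Appendix. Proof of Theorem~\ref{thm:main}}
We use the Perron--Frobenius theorem for cones \cite[Chapter~1]{BP}. Let $\cC$ be a closed convex pointed cone with nonempty interior. If a matrix maps $\cC\setminus\{0\}$ into the interior of $\cC$, then its spectral radius is a simple eigenvalue with an eigenvector in $\cC$.

\begin{lem}\label{lem:S}
Let $\cC$ be an acute cone, and let $Q_1,\dots,Q_d$ be symmetric matrices with $(Q_j+I)\cC\subseteq\cC$. For every $X\succeq0$ there is $\xi\in\cC$ such that $\xi^\top Q_j\xi\ge\tr(Q_jX)$ for all $j$.
\end{lem}
\begin{proof}
We may assume that $\tr X=1$. Let $e$ be a unit vector in the interior of $\cC$. For $\xi\in\cC\setminus\{0\}$ and small $s>0$ we have $e-s\xi\in\cC$, so $e^\top\xi\ge s\|\xi\|^2>0$. Fix $\omega>0$. For $\theta$ in the unit simplex of $\R^d$, put
\[
M(\theta)=\sum_j\theta_j(Q_j+I)+\omega ee^\top,\qquad
\varphi(\theta)=\lambda_{\max}(M(\theta))-\sum_j\theta_j\tr((Q_j+I)X).
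\]
Then $\varphi\ge0$, because $\lambda_{\max}(M)\ge\tr(MX)$. The matrix $M(\theta)$ maps $\cC\setminus\{0\}$ into the interior of $\cC$. Its largest eigenvalue is therefore simple, with a unit eigenvector $\xi\in\cC$. Hence $\varphi$ is differentiable, and $\partial_j\varphi=\xi^\top Q_j\xi-\tr(Q_jX)$. At a minimizer of $\varphi$ on the simplex, every $j$ satisfies
\[
\partial_j\varphi\ge\sum_i\theta_i\,\partial_i\varphi=\varphi(\theta)-\omega(e^\top\xi)^2\ge-\omega .
\]
Let $\omega\to0$ and take a limit point of the corresponding vectors $\xi$.
\end{proof}

\begin{proof}[Proof of (i)]
Suppose that there is a crossing. We may assume that it stays in $\Omega(\epsilon,\delta)$. Choose a certificate for an interval that contains its duration. Substituting $w=F(Hx)$ and $g=G(x)$ in \eqref{eq:diss} shows that $V(t,x(t))$ is nonincreasing. This contradicts \eqref{eq:bc}.

If \eqref{eq:L1}--\eqref{eq:L3} hold, take $\Lambda=0$ and interpolate $P_k$ and $r_k$ linearly between the times $k\tau$. By convexity, \eqref{eq:diss} holds on $(k\tau,(k+1)\tau)$ with $\rho=\rho_k$ and
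\[
q=\sigma_k(\delta_2^2-\|x\|^2)+\sum_{i,j}\mu_{ijk}\Big(\frac jK(h_i^\top x)^2+\pi_{ij}-w_i^2\Big).
\]
By \eqref{eq:L3}, this gives a certificate for $[(m-1)\tau,m\tau]$.
\end{proof}

\begin{proof}[Proof of (ii)]
Write $\mathcal F(x)=A_0x+AF(Hx)$. Suppose that the pair has no positive margin. Then the modified problems have crossings for a sequence $\eta\to0$. These may be taken in $\Omega(\epsilon,\delta)$, so they are uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, a subsequence converges to a curve that joins the two spheres in time at most $T$ and satisfies
\[
\Big\|x(t)-x(s)-\int_s^t\mathcal F(x(t'))\,dt'\Big\|\le\gamma_0|t-s| .
\]
This curve is a crossing, which proves the first assertion. For the second, we prove the following.

\medskip\noindent\textbf{Claim.} \emph{Let a system satisfy Assumptions~\ref{as:f} and~\ref{as:K}. Let $0<\epsilon<\delta\le\delta_2$, let $(\epsilon,\delta)$ have margin $\eta$, and let \eqref{eq:K} hold. Then, for every $m\in\overline{1,K}$, the inequalities \eqref{eq:L1}, \eqref{eq:L2} have a solution with}
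\begin{equation}\label{eq:strong}
\epsilon^2P_k+r_kI\prec0\quad(k=0,1),\qquad\delta^2P_k+r_kI\succ0\quad(k=m-1,m).
\end{equation}

Flips do not affect the feasibility of the LMIs, so the Claim settles the outer pair. For the inner pair, apply it to the reversed system and the pair $(\delta_1,\epsilon_1)$, which has the same margin. Replace $(P_k,r_k)$ by $(-P_{m-k},-r_{m-k})$ and reverse the order of the multipliers. After the congruence $u\mapsto-u$, this gives \eqref{eq:L1}--\eqref{eq:L3} for the original system and $(\epsilon_1,\delta_1)$.

To prove the Claim, rescale the state and time so that $\delta_2=L=1$. This preserves the assumptions and the feasibility of the LMIs. Now $T\ge1$, $2\eta<\delta\le1$, and $\mathcal F$ is $1$-Lipschitz. Put
\[
J=\lceil1024\,T\eta^{-3}\rceil,\qquad p=m+J-1,\qquad\gamma=\gamma_0+\eta/2,\qquad c=\delta-\eta/2 .
\]
Since $J\le1025\,T\eta^{-3}$, condition \eqref{eq:K} gives
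\begin{equation}\label{eq:small}
J\tau\le\eta/4,\qquad3\tau+K^{-1/2}\le\eta/2 .
\end{equation}
Let $B=(e^{\tau A_0}-I)/\tau$, so that $\|B-A_0\|\le\tau$. We study the recursion
\begin{equation}\label{eq:rec}
x_{k+1}=e^{\tau A_0}x_k+\tau(Aw_k+u_k)=x_k+\tau(Bx_k+Aw_k+u_k),\qquad k\in\overline{0,p-1},
\end{equation}
under the constraints
\begin{equation}\label{eq:con}
\|x_0\|^2\le(\epsilon+\eta)^2,\qquad\|u_k\|^2\le\gamma^2,\qquad w_{k,i}^2-\frac jK(h_i^\top x_k)^2\le\pi_{ij}\quad\text{for all }i,j,k.
\end{equation}
Its free variables form the vector $\xi=(x_0,u_0,\dots,u_{p-1},w_0,\dots,w_{p-1})$. The cone $\cC=\cK^{p+1}\times\R_+^{Np}$ is acute.

\medskip\noindent\emph{Step 1: if $\xi\in\cC$ satisfies \eqref{eq:con}, then $\|x_p\|<c$.}
Define
\[
\hat f_i(\nu)=\min_j\Big(\frac jK\nu^2+\pi_{ij}\Big)^{1/2}.
\]
We have $\pi_{ij}\ge0$ and $\pi_{iK}=0$. Hence $\hat f_i$ is nondecreasing on $[0,\infty)$, and $\hat f_i(\nu)\le|\nu|$. Moreover,
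\begin{equation}\label{eq:env}
f_i(\nu)\le\hat f_i(\nu)\le f_i(\nu)+K^{-1/2}\nu\qquad(0\le\nu\le\|h_i\|).
\end{equation}
The lower bound follows from the definition of $\pi_{ij}$. For the upper bound, let $\nu>0$, and let $\lambda\in[0,1]$ be a supergradient of $f_i(\sqrt s)^2$ at $s=\nu^2$. Choose $j$ with $\lambda\le j/K\le\lambda+1/K$. Assumption~\ref{as:f} gives $\pi_{ij}\le f_i(\nu)^2-\lambda\nu^2$, so $\hat f_i(\nu)^2\le f_i(\nu)^2+\nu^2/K$.

Let $\hat x_k$ solve \eqref{eq:rec} with the same $x_0$ and $u_k$, but with $w_k$ replaced by $\hat F(H\hat x_k)$. Both $x_k$ and $\hat x_k$ lie in $\cK$. If $\hat x_k-x_k\in\cK$, then $0\le Hx_k\le H\hat x_k$. Hence $w_k\le\hat F(H\hat x_k)$, and so $\hat x_{k+1}-x_{k+1}\in\cK$. By induction and acuteness, $\|x_p\|\le\|\hat x_p\|$.

Whenever $\|\hat x_k\|\le1$, we have $\|\hat x_{k+1}-\hat x_k\|\le2\tau$. On the corresponding time step, the linear interpolant $\hat x(t)$ solves \eqref{eq:sys} with the input
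\[
u_k+(B-A_0)\hat x_k+A(\hat F-F)(H\hat x_k)+\mathcal F(\hat x_k)-\mathcal F(\hat x(t)).
\]
By \eqref{eq:env} and \eqref{eq:small}, the norm of this input is at most $\gamma+3\tau+K^{-1/2}\le\gamma_0+\eta$. A first index $k\le\min\{p,K\}$ with $\|\hat x_k\|\ge\delta-\eta$ would thus contradict the margin. At most $J$ further steps remain, so $\|\hat x_p\|<\delta-\eta+2J\tau\le c$.

\medskip\noindent\emph{Step 2: multipliers.}
Write $x_k=E_k\xi$. Assumption~\ref{as:K} gives $E_k\cC\subseteq\cK$ and $E_k^\top\cK\subseteq\cC$. Hence $E_p^\top E_p$ and $E_k^\top h_ih_i^\top E_k$ preserve $\cC$. So does each map that sets one of $x_0$, $u_k$, $w_{k,i}$ to zero. Lemma~\ref{lem:S} therefore applies to the matrices of the quadratic forms
\[
\|x_p\|^2,\qquad-\|x_0\|^2,\qquad-\|u_k\|^2,\qquad\frac jK(h_i^\top x_k)^2-w_{k,i}^2 .
\]

Consider the maximization of $\|x_p\|^2$ under \eqref{eq:con}, and relax $\xi\xi^\top$ to a matrix $X\succeq0$. For multipliers $\alpha,\rho_k,\mu_{ijk}\ge0$, put
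\[
s_k(x,w,u)=\rho_k\|u\|^2+w^\top\Xi_kw-x^\top H^\top\Theta_kHx,\qquad d_k=\rho_k\gamma^2+\sum_{i,j}\mu_{ijk}\pi_{ij}.
\]
The dual semidefinite program minimizes $\alpha(\epsilon+\eta)^2+\tau\sum_kd_k$ subject to
\begin{equation}\label{eq:dual}
\|x_p\|^2\le\alpha\|x_0\|^2+\tau\sum_{k=0}^{p-1}s_k(x_k,w_k,u_k)\qquad\text{for all }\xi .
\end{equation}
It is strictly feasible. Indeed, $x_k$ depends only on earlier variables, so one can choose $\rho_k$ and $\mu_{iKk}$ large in decreasing order of $k$, and then $\alpha$ large. The relaxation is feasible, with $X=0$. By semidefinite duality, it attains its maximum and there is no gap. By Lemma~\ref{lem:S} and Step~1, this maximum is less than $c^2$. We may therefore fix multipliers that satisfy \eqref{eq:dual} and
\begin{equation}\label{eq:val}
\alpha(\epsilon+\eta)^2+\tau\sum_kd_k\le c^2 .
\end{equation}

\medskip\noindent\emph{Step 3: bounded discrete Lyapunov functions.}
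For $k\in\overline{0,p}$, consider the supremum of $\|x_p\|^2-\tau\sum_{l\ge k}s_l(x_l,w_l,u_l)$ over all unconstrained continuations of \eqref{eq:rec} from $x_k=x$. Every $x$ can be reached at step $k$, so \eqref{eq:dual} makes this supremum finite. It is thus a quadratic form $x^\top W_kx$. We have $W_p=I$ and $W_0\preceq\alpha I$, and the continuation $w=u=0$ shows that $W_k\succeq0$. With $x^+=x+\tau(Bx+Aw+u)$,
\begin{equation}\label{eq:dp}
(x^+)^\top W_{k+1}x^+-x^\top W_kx\le\tau s_k(x,w,u)\qquad\text{for all }x,w,u .
\end{equation}

Put $b_k=\tau\sum_{l\ge k}d_l\ge0$ and $U_k(x)=x^\top W_kx+b_k$. By \eqref{eq:val}, $U_0(x)\le c^2$ for $\|x\|\le\epsilon+\eta$. By \eqref{eq:dp}, $U_k$ does not increase along steps with $w=0$ and $\|u\|\le\gamma$. A point with $\|x\|\le\eta/4$ is kept fixed by such a step, with $u=-Bx$. For these points $x^\top W_kx\le c^2\le\delta$, and therefore
\begin{equation}\label{eq:bound}
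0\preceq W_k\preceq\Gamma I,\qquad\Gamma=16\delta/\eta^2 .
\end{equation}
Next use steps with $w=u=0$. Over at most $J$ of them, the norm changes by a factor between $e^{-\eta/4}$ and $e^{\eta/4}$. Since $\epsilon e^{\eta/4}\le\epsilon+\eta$ and $U_p(x)=\|x\|^2$, we get
\begin{equation}\label{eq:ends}
\begin{aligned}
U_k(x)&\le c^2&&\text{if }\|x\|=\epsilon,\ k\le J,\\
U_k(x)&\ge(\delta-\eta/4)^2\ge c^2+\eta\delta/4&&\text{if }\|x\|=\delta,\ k\ge p-J .
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 4: return to continuous time.}
Let a bar denote the average over the indices $k,\dots,k+J-1$. Put $P_k=\bar W_k$ for $k\in\overline{0,m}$, and let $\kappa=\Gamma/J$. By \eqref{eq:bound} and \eqref{eq:small}, $\|P_{k+1}-P_k\|\le\kappa$ and $\Gamma\tau\le\kappa$. Average \eqref{eq:dp} and drop the nonnegative term $(x^+-x)^\top P_{k+1}(x^+-x)$. With $v=A_0x+Aw+u$ and $l\in\{k,k+1\}$, this gives
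\begin{align*}
x^\top\frac{P_{k+1}-P_k}{\tau}x+2x^\top P_lv
&\le\bar s_k+2\kappa\|x\|^2+2\kappa\|x\|\|v\|\\
&\le\bar s_k+\kappa\big(6\|x\|^2+\|A\|^2\|w\|^2+\|u\|^2\big)\\
&\le\bar s_k+\kappa\|u\|^2+\kappa\|A\|^2\big(\|w\|^2-\|Hx\|^2\big)+7\kappa\|x\|^2 .
\end{align*}
The last line uses $\|A\|\|H\|\le1$. This is \eqref{eq:L1} with $\sigma_k=7\kappa$ and with the averaged multipliers, after $\bar\rho_k$ is increased by $\kappa$ and each $\bar\mu_{iKk}$ by $\kappa\|A\|^2$.

Finally, put
\[
r_k=\bar b_k-8\kappa k\tau-c^2-\eta\delta/16 .
\]
Then $(r_{k+1}-r_k)/\tau=-\bar d_k-8\kappa$. Since $\pi_{iK}=0$ and $\gamma_0\le\min\{\gamma,1\}$, inequality \eqref{eq:L2} holds.

For $k=0,1$, the averages involve only indices at most $J$. Thus \eqref{eq:ends} gives $x^\top P_kx+r_k\le-\eta\delta/16$ on $\|x\|=\epsilon$. For $k=m-1,m$, they involve only indices at least $p-J$. The choice of $J$ gives $8\kappa T\le\eta\delta/8$, so on $\|x\|=\delta$,
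\[
x^\top P_kx+r_k\ge\frac{\eta\delta}4-\frac{\eta\delta}8-\frac{\eta\delta}{16}>0 .
\]
This proves \eqref{eq:strong}, the Claim and the theorem.
\end{proof}

\end{document}
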